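# A Short Proof of Average Consensus with Time-Varying Metropolis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Boyd and Lall showed that distributed averaging with Metropolis weights on time-varying undirected graphs converges to the average of the initial values, provided the graphs that occur infinitely often are jointly connected. We give a short, self-contained proof based on the total value held by a fixed set of nodes. It consists of one linear inequality and the choice of a largest set, and uses no norms, eigenvalues or contraction estimates. The same totals also give an explicit error bound, which decreases geometrically with the number of disjoint time intervals over which the graphs are jointly connected.

*Key words:* Average consensus; Metropolis weights; Time-varying graphs.

## 1 Introduction

Let $\mathcal N=\{1,\ldots,n\}$ be the nodes of a network, and let node $i$ hold a real number $x_i(t)$ at time $t=0,1,2,\ldots$. The links available at time $t$ form an undirected graph $(\mathcal N,\mathcal E(t))$, in which node $i$ has neighbor set $\mathcal N_i(t)$. The nodes update their values by

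$$x_i(t+1)=W_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i(t)}W_{ij}(t)x_j(t),\tag{1}$$

with the aim that every value tend to the initial average

$$c=(1/n)\sum_{i=1}^n x_i(0).$$

Xiao, Boyd and Lall [13] proved that the Metropolis weights achieve this whenever the graphs that occur infinitely often are jointly connected. They combined eigenvalue bounds and Perron–Frobenius theory with a theorem on products of paracontracting matrices [3].

The result also follows from the general theory of agreement algorithms; see, e.g., [12,5,9] for background. One line of work shows that the spread of the values contracts over suitably chosen time intervals [1,6,4]. Another estimates the decrease of a quadratic Lyapunov function [10,11]. Brossard and Leuridan [2] simplified the doubly stochastic case by using the dispersion $\sum_{i,j}|x_i-x_j|$ instead.

In this note we prove the theorem without estimating the decrease of any measure of disagreement. The idea is to measure values from the limit of their minimum, and to ask which sets of nodes can have their total run down to zero. A proper subset can do so only if a larger set does, so the whole network must. The total of the whole network is conserved, so the average equals the limit of the minimum. The closest earlier argument is the growing-set argument of [1,6,4], and we compare the two in §4.

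## 2 Metropolis weights

Write $d_i(t)=|\mathcal N_i(t)|$. The Metropolis weights of [13] are

$$W_{ij}(t)=\begin{cases}1/(1+\max\{d_i(t),d_j(t)\}) & \{i,j\}\in\mathcal E(t)\\ 1-\sum_{k\in\mathcal N_i(t)}W_{ik}(t) & i=j\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

Every degree is at most $n-1$, and $W_{ii}(t)\ge 1-d_i(t)/(1+d_i(t))$. Hence

$$W_{ij}(t)\ge 1/n\qquad\text{if } i=j \text{ or } \{i,j\}\in\mathcal E(t).\tag{3}$$

The matrix $W(t)$ is therefore nonnegative. It is symmetric, and each of its rows and columns sums to one.

## 3 Convergence

In vector form, the iteration (1) is $x(t+1)=W(t)x(t)$. A collection of graphs on $\mathcal N$ is *jointly connected* if its union is connected. We write $\mathbf 1$ for the vector of ones.

**Theorem 1 ([13])** *Let $W(t)$ be given by (2), and suppose the graphs that occur infinitely often among the $(\mathcal N,\mathcal E(t))$ are jointly connected. Then for every $x(0)\in\mathbf R^n$,*

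$$\lim_{t\to\infty}x(t)=c\mathbf 1.$$

Two remarks on the statement:

- Say that an edge *leaves* a set $S\subseteq\mathcal N$ if exactly one of its ends is in $S$. If $S$ is nonempty and proper, the hypothesis gives a graph that occurs infinitely often and has an edge leaving $S$. So an edge leaves $S$ at infinitely many times. This is our only use of the hypothesis, and the gaps between these times may be unbounded.
- Taking $x(0)$ to be each unit vector in turn gives the matrix form of the theorem, $W(t-1)\cdots W(0)\to(1/n)\mathbf 1\mathbf 1^T$.

We describe how one step changes the total of a set in §3.1, and prove Theorem 1 in §3.2.

### 3.1 Totals over sets of nodes

For $S\subseteq\mathcal N$, let $x_S(t)=\sum_{i\in S}x_i(t)$. Summing (1) over $i\in S$ gives

$$x_S(t+1)=\sum_{j=1}^n w_jx_j(t),\qquad w_j=\sum_{i\in S}W_{ij}(t)\in[0,1].\tag{4}$$

**Lemma 1** *(a) If no edge of $\mathcal E(t)$ leaves $S$, then $x_S(t+1)=x_S(t)$.*

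*(b) If an edge of $\mathcal E(t)$ joins $S$ to a node $k\notin S$, and $x_j(t)\ge-\epsilon$ for all $j$, where $\epsilon\ge0$, then*

$$x_S(t+1)\ge (1/n)\,x_{S\cup\{k\}}(t)-n\epsilon.$$

**Proof.** In case (a), $w_j$ is $1$ on $S$ and $0$ elsewhere. In case (b), (3) gives $w_j\ge1/n$ on $S\cup\{k\}$. So $x_S(t+1)-(1/n)x_{S\cup\{k\}}(t)$ is a combination of the $n$ values $x_j(t)$ with coefficients in $[0,1]$, and is at least $-n\epsilon$. ∎

In particular, $x_{\mathcal N}(t)=nc$ for all $t$.

### 3.2 Proof of Theorem 1

The minimum $m(t)=\min_i x_i(t)$ is at most $c$, and it is nondecreasing because (1) takes convex combinations. Adding a constant to all initial values adds it to $c$ and to all later values. We may therefore assume that $m(t)\uparrow0$, and so $c\ge0$.

Call a nonempty set $S$ *low* if $\liminf_{t\to\infty}x_S(t)\le0$. Some node attains the minimum infinitely often, and it forms a low set. Let $S$ be a largest low set.

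Suppose $S\ne\mathcal N$. Since no larger set is low, there is a $\delta>0$ such that $x_{S\cup\{k\}}(t)\ge\delta$ for all $k\notin S$ and all large $t$. By Lemma 1 with $\epsilon=-m(t)$, every sufficiently late step at which an edge leaves $S$ ends with

$$x_S(t+1)\ge\delta/n+n\,m(t)\ge\delta/(2n),$$

while a step at which no edge leaves $S$ does not change $x_S$. Steps of the first kind occur infinitely often, so $x_S(t)\ge\delta/(2n)$ for all large $t$. This is impossible, since $S$ is low.

Thus $\mathcal N$ is low. Its total is always $nc$, so $c=0$. The values then sum to zero, which gives

$$m(t)\le x_i(t)\le-(n-1)m(t).$$

Hence $x_i(t)\to0=c$ for every $i$. ∎

### 3.3 On convergence rate

The proof of Theorem 1 is complete. We now show that the identity (4) also gives a rate, by a separate argument.

**Theorem 2** *Let $n\ge2$ and let $W(t)$ be given by (2). Suppose $\{0,\ldots,t-1\}$ contains $p$ disjoint intervals, over each of which the graphs are jointly connected. Then*

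$$\|x(t)-c\mathbf 1\|_\infty\le2\,(1-4/n^3)^p\,\|x(0)-c\mathbf 1\|_\infty.$$

**Proof.** We may assume $c=0$, so that $x_{\mathcal N\setminus S}=-x_S$. Put $q(S)=|S|(n-|S|)$ and

$$\beta(\tau)=\max_{\emptyset\ne S\ne\mathcal N}x_S(\tau)/q(S)\ \ge0.$$

For every $w\in[0,1]^n$ we have

$$\sum_j w_jx_j(\tau)\le\beta(\tau)\sum_{i\ne j}w_i(1-w_j),$$

where the last sum is over ordered pairs. Indeed, this holds at the vertices of the cube by the definition of $\beta$ (both sides vanish at $0$ and $\mathbf 1$), and both sides are affine in each coordinate of $w$. Take $w$ from (4) at time $\tau$. Its entries sum to $|S|$, so

$$x_S(\tau+1)\le\beta(\tau)\Big(q(S)-\sum_jw_j(1-w_j)\Big).\tag{5}$$

In particular, $\beta$ is nonincreasing.

If an edge leaves $S$ at time $\tau$, then (3) gives $1/n\le w_j\le1-1/n$ at both of its ends. Since $q(S)\le n^2/4$, it follows that

$$\sum_jw_j(1-w_j)\ge2(n-1)/n^2\ge1/n\ge(4/n^3)\,q(S).$$

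Now let the graphs at times $a,\ldots,b-1$ be jointly connected. Given a nonempty proper set $S$, let $\tau$ be the last of these times at which an edge leaves $S$. By Lemma 1(a) and (5),

$$x_S(b)=x_S(\tau+1)\le(1-4/n^3)\,\beta(a)\,q(S).$$

Hence $\beta(b)\le(1-4/n^3)\beta(a)$, and so $\beta(t)\le(1-4/n^3)^p\beta(0)$.

Finally, singletons and their complements give $\|x(t)\|_\infty\le(n-1)\beta(t)$. The bound $|x_S(0)|\le\min\{|S|,n-|S|\}\,\|x(0)\|_\infty$ gives $\beta(0)\le(2/n)\|x(0)\|_\infty$. Combining these inequalities proves the theorem. ∎

If every $T$ consecutive graphs are jointly connected, we can take $p=\lfloor t/T\rfloor$. The error then falls by a factor $\epsilon\le 1/2$ within $O(n^3T\log(1/\epsilon))$ steps. This order is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10], who proved it for the sample variance.

Bounding the totals of sets by a concave function of their size is an idea of Lovász and Simonovits [7]. The function $q$ is familiar from the voter model and from evolving-set bounds [8]. It is also half the dispersion [2] of the indicator vector of $S$.

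## 4 Concluding remarks

The simplest earlier proofs of Theorem 1 that we know of are the growing-set argument and the dispersion argument. Simplicity is partly a matter of judgment, so we say what our proof shares with them and what it omits.

The growing-set argument [1], [4, §VI] starts from a node with an extreme value and builds a chain of sets, waiting at each stage for an edge to leave the current set. It carries a bound along the chain, obtains a contraction factor for the spread that does not depend on the starting time, and iterates this contraction. Lorenz [6] gives a matrix version. We take from this work the monotonicity of the minimum, and the distinction between steps at which an edge does or does not leave a set. Lemma 1 can be read as a transposed form of its basic step, with totals in place of extreme values. Because a total is exactly conserved while no edge leaves the set, we can work with one fixed set for all time. The chain of sets and times, the uniform contraction factor and its iteration are then unnecessary.

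The dispersion argument [2, Theorem 8] shows that the decrease of $\sum_{i,j}|x_i-x_j|$ dominates a multiple of $\|x(t+1)-x(t)\|_1$. It deduces that the trajectory has finite variation, and must also determine which limits coincide. In our proof, Lemma 1(b), which only compares coefficients, takes the place of that inequality. The existence and the value of the limit are obtained together.

These earlier methods apply to wider classes of weights than ours. Our proofs use only the properties of $W(t)$ listed in §2. The proof of Theorem 1 thus works for any symmetric stochastic weights supported on the graphs whose diagonal and edge entries are at least a fixed $\alpha>0$, with $\alpha$ replacing $1/n$. It does not cover communication delays, edge weights that tend to zero, or the negative weights that the paracontraction method of [13] can allow.
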